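# Sharp Length Bounds and Explicit Convergence Rates for the Iteratively Reweighted Nuclear Norm Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Iteratively Reweighted Nuclear Norm (IRNN) algorithm of Lu, Tang, Yan and Lin minimizes a smooth loss plus a concave penalty on the singular values. They proved that its steps are square summable and that its accumulation points are stationary. We strengthen both conclusions without changing the algorithm. Consider $m\times n$ matrices with $m\le n$, any least squares loss, any of their eight penalties and any initial point, and let $D=(2n/m)^{Cm^2}$ with $C$ an absolute constant. The length of the path inside a ball of radius $R$ is at most $\kappa DR$, where $\kappa$ depends only on the relative step size. Unless the iterates tend to infinity, they converge to a stationary point at the rate $O(k^{-1/D})$. No genericity or nondegeneracy is assumed, and both results extend to several blocks. For each penalty, the length bound is optimal up to the value of $C$. For three of the penalties, the logarithm of the constant $D$ in the rate is optimal up to a factor $m^{o(1)}$, and up to a constant factor when $n\ge m^3$.

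## I. Introduction

Concave penalties on singular values promote low rank with less bias than the nuclear norm. Lu, Tang, Yan and Lin [1] treated the eight penalties of Table I together, through the problem

$$\min_X\ F(X)=\sum_j\sum_{i=1}^{m_j}g_j(\sigma_i(X_j))+f(X).\tag{1}$$

Here $X$ consists of finitely many blocks $X_j\in\mathbb R^{m_j\times n_j}$ with $m_j\le n_j$. With $\|\cdot\|$ the Frobenius norm, their assumptions are:

- **A1.** Each $g_j:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing.
- **A2.** The loss $f\ge0$ is differentiable, and $|f(X)-f(Y)-\langle\nabla f(Y),X-Y\rangle|\le\sum_j\frac{L_j}2\|X_j-Y_j\|^2$.

A standard consequence of A2 is that $\nabla f$ is Lipschitz with constant $\max_jL_j$.

**Table I.** The penalties of [1] and the graphs of their supergradients for $t>0$.

| Penalty | $g(t)$ | Graph $(t,v)$ of $\partial g$ |
|---|---|---|
| $L_p$, $0<p<1$ | $\lambda t^p$ | $(e^\tau,\ \lambda pe^{(p-1)\tau})$ |
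| Logarithm | $\lambda\frac{\log(\gamma t+1)}{\log(\gamma+1)}$ | $\big(\frac{e^\tau-1}\gamma,\ \frac{\lambda\gamma e^{-\tau}}{\log(\gamma+1)}\big)$ |
| ETP | $\lambda\frac{1-e^{-\gamma t}}{1-e^{-\gamma}}$ | $\big(\tau,\ \frac{\lambda\gamma e^{-\gamma\tau}}{1-e^{-\gamma}}\big)$ |
| Geman | $\frac{\lambda t}{t+\gamma}$ | $\big(\gamma(e^\tau-1),\ \frac\lambda\gamma e^{-2\tau}\big)$ |
| Laplace | $\lambda(1-e^{-t/\gamma})$ | $\big(\tau,\ \frac\lambda\gamma e^{-\tau/\gamma}\big)$ |
| SCAD, MCP, Capped $L_1$ | piecewise quadratic, eventually constant | at most three segments or rays |

The main result of [1] (Theorems 1 and 2 there) says that IRNN decreases $F$, that its steps are square summable, and that its accumulation points are stationary when $F$ is coercive. It does not say whether the iterates converge, how far they travel, or how fast they settle.

Later work proves convergence of the whole sequence for variants of IRNN with smooth or smoothed penalties, using the Kurdyka–Łojasiewicz (KL) inequality [2], [3]. Rates obtained in this way depend on a KL exponent that is left undetermined. A linear rate is known for strongly convex denoising problems [4]. For vector least squares with SCAD or MCP the exponent is $1/2$ [5], and exponents are also known for matrix factorization [6]. The closest result for an arbitrary measurement operator is due to Yu, Li and Pong [7]. It concerns a rank constraint rather than a penalty, and gives an exponent whose distance from $1$ is exponentially small in $mn$.

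On path length, Kurdyka [8] bounded the trajectories of definable gradient flows. D'Acunto and Kurdyka [9] made the bound explicit for polynomials and quasipolynomials, with a constant exponential in the number of variables. Josz [10] obtained a uniform length bound and an $o(1/k)$ stationarity rate for gradient descent, with constants that depend on the function. We know of no explicit length bound or rate exponent for IRNN that holds for all data.

This work rests on two observations. First, each IRNN step produces a nearby point at which $F$ has a small subgradient, however irregular the penalty is. Second, for a quadratic loss, the equations governing the smallest subgradients are linear in the right singular vectors. Only $O(m^2)$ unknowns enter in a more complicated way. The contributions are as follows.

- For definable losses and penalties, including those with kinks or infinite slope, IRNN either converges with finite length or tends to infinity (Theorem 1).
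- For quadratic losses and the penalties of Table I, the length inside a ball of radius $R$ is at most $\kappa DR$ (Theorem 2). This gives an $O(1/K)$ stationarity bound after $K$ steps. The constant $D$ depends only on the dimensions, and it is polynomial in $n$ for fixed $m$.
- In the same setting, $\|X^k-X^*\|=O(k^{-1/D})$ (Theorem 3).
- The worst-case length constant is $(2n/m)^{\Theta(m^2)}$ for each of the eight penalties, and the rate exponent is nearly optimal (Theorems 4 and 5).

Section II constructs the nearby point. Section III contains the convergence analysis, Section IV gives the worst-case examples, and Section V concludes.

## II. Stationarity of the IRNN Iterates

### A. The Completed Graph of the Supergradient

For $t>0$, let $\partial g(t)$ be the set of supergradients of $g$ at $t$. As in [1], put $\partial g(0)=\{g'(0)\}$, where $g'(0)\in[0,\infty]$ is the right derivative. The *completed graph* of $g$ is the closed set

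$$\Gamma_g=\{(t,v):t>0,\ v\in\partial g(t)\}\cup\{(0,v)\in\mathbb R^2:0\le v\le g'(0)\}.$$

**Definition 1.** We write $G\in\partial F(Z)$ if, for every $j$,

$$Z_j=U_j\operatorname{Diag}(t_j)V_j^T,\qquad G_j=\nabla_jf(Z)+U_j\operatorname{Diag}(v_j)V_j^T,\tag{2}$$

where $U_j\in\mathbb R^{m_j\times m_j}$ and $V_j\in\mathbb R^{n_j\times m_j}$ have orthonormal columns and $(t_{ji},v_{ji})\in\Gamma_{g_j}$. The point $Z$ is *stationary* if $0\in\partial F(Z)$.

By the formulas of Lewis and Sendov [11], this is the Clarke subdifferential when all $g_j'(0)$ are finite. It is the limiting subdifferential when all $g_j$ are differentiable on $(0,\infty)$. Its graph is closed, because $U_j,V_j$ range over compact sets and $\Gamma_{g_j}$ is closed. We often omit the block index, and sums over $i$ then run over all blocks.

**Lemma 1.** *Let the quantities in (2) depend on a parameter in an open interval. If $U,V,t_i$ and $g(t_i)$ are differentiable, then $(F(Z))'=\langle G,Z'\rangle$.*

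*Proof.* We first check that $(g(t_i))'=v_it_i'$ at each parameter value $u_0$. If $t_i(u_0)>0$, then $u_0$ maximizes $g(t_i(u))-v_i(u_0)t_i(u)$. If $t_i(u_0)=0$, then $u_0$ minimizes both $t_i$ and $g(t_i)$, so both sides vanish. Next, $U^TU'$ and $V^TV'$ have zero diagonals. Hence $\langle U\operatorname{Diag}(v)V^T,Z'\rangle=\sum_iv_it_i'$, and the claim follows. ∎

The explicit bounds require one more assumption.

- **A3.** The loss $f$ is a polynomial of degree at most two. Each $\Gamma_{g_j}$ is a union of at most four arcs $(t(\tau),v(\tau))$, where $\tau$ ranges over a closed interval $I$ of positive length. On each arc, $t$, $v$ and $g_j(t)$ are polynomials of degree at most two in $\tau,e^{a\tau},e^{b\tau}$ for some real $a,b$. Moreover, $t+v\to\infty$ as $|\tau|\to\infty$ in $I$.

Every penalty in Table I qualifies, with one arc used for the vertical part at $t=0$. The loss may be any least squares loss, which includes the matrix completion and tensor representation losses of [1].

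### B. The IRNN Step and Its Companion Point

Fix $\mu_j>L_j$ and write $\sigma_{ji}^k=\sigma_i(X_j^k)$. IRNN, called IRNN-PS in [1] when there are several blocks, chooses $w_{ji}^k\in\partial g_j(\sigma_{ji}^k)$ and computes

$$Y_j=X_j^k-\tfrac1{\mu_j}\nabla_jf(X^k)=U_j\operatorname{Diag}(y_j)V_j^T,\qquad X_j^{k+1}=U_j\operatorname{Diag}\big((y_j-w_j^k/\mu_j)_+\big)V_j^T.$$

The first formula is an ordered thin SVD, and an infinite weight gives the output $0$. Our results allow any choice of supergradients and SVDs. The weights are nondecreasing in $i$, so $\sigma_{ji}^{k+1}=(y_{ji}-w_{ji}^k/\mu_j)_+$. Put

$$d_k=\|X^{k+1}-X^k\|,\qquad \mu=\max_j\mu_j,\qquad c=\tfrac12\min_j(\mu_j-L_j),\qquad\kappa=\mu/c.$$

Theorem 1 of [1] gives, under A1 and A2,

$$F(X^k)-F(X^{k+1})\ge c\,d_k^2.\tag{3}$$

A short step can change the weights a great deal, which is why KL analyses usually assume that $g'$ is Lipschitz. We avoid this by combining the new singular vectors with the old singular values.

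**Lemma 2.** *Under A1 and A2, for every $k$ there are $Z^k$ and $G^k\in\partial F(Z^k)$ such that*

$$\|Z^k-X^{k+1}\|\le d_k,\qquad\|G^k\|\le3\mu d_k,\tag{4}$$

$$F(X^{k+1})-5\mu d_k^2\le F(Z^k)\le F(X^k)+5\mu d_k^2.\tag{5}$$

*Proof.* Write $d=d_k$. Put $v_i=\mu_j(y_i-\sigma_i^{k+1})$. Put $t_i=\sigma_i^k$ if $\sigma_i^{k+1}>0$, and $t_i=0$ otherwise. In the first case $v_i=w_i^k$. In the second, $0\le v_i\le w_i^k\le g'(0)$. So $(t_i,v_i)\in\Gamma_g$ in both cases.

Define $Z=Z^k$ and $G=G^k$ by (2), using the singular vectors of $Y$. The blocks of $W=G-\nabla f(Z)$ are

$$W_j=\mu_j(Y_j-X_j^{k+1})=-\nabla_jf(X^k)-\mu_j(X_j^{k+1}-X_j^k).\tag{6}$$

First, Mirsky's inequality gives $\|Z-X^{k+1}\|^2\le\sum_i(\sigma_i^k-\sigma_i^{k+1})^2\le d^2$. Thus $\|Z-X^k\|\le2d$, and (6) gives $\|G\|\le3\mu d$.

Second, $g(\sigma_i^{k+1})\le g(t_i)+v_i(\sigma_i^{k+1}-t_i)$ for all $i$. Summing and using A2,

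$$F(X^{k+1})\le F(Z)+\langle G,X^{k+1}-Z\rangle+\tfrac\mu2d^2\le F(Z)+5\mu d^2.$$

Third, von Neumann's trace inequality and the expansion of $\|X_j^{k+1}-X_j^k\|^2$ give

$$\langle Y_j,X_j^k\rangle\le\sum_iy_{ji}\sigma_{ji}^k,\qquad\langle X_j^{k+1},X_j^k\rangle\ge\sum_i\sigma_{ji}^{k+1}\sigma_{ji}^k-\tfrac12\|X_j^{k+1}-X_j^k\|^2.$$

Therefore

$$\langle W,X^k-Z\rangle\le\sum_iv_i(\sigma_i^k-t_i)+\tfrac\mu2d^2\le\sum_i\big(g(\sigma_i^k)-g(t_i)\big)+\tfrac\mu2d^2.$$

For the last step, if $t_i\ne\sigma_i^k$ then $t_i=0$ and $v_i\sigma_i^k\le w_i^k\sigma_i^k\le g(\sigma_i^k)-g(0)$. Finally, A2 and (6) give $f(Z)\le f(X^k)+\langle W,X^k-Z\rangle+4\mu d^2$. Together these prove the upper bound in (5). ∎

## III. Convergence Analysis

### A. General Losses

We first reduce the length of the discrete path to the smallest slope on each level set of $F$.

**Lemma 3.** *Assume A1 and A2. Let $\mathcal N$ be a set of indices and let $\psi:\mathbb R\to[0,\infty]$ be measurable. Suppose that $d_k\le\rho$ and $\psi(F(Z^k))\le\|G^k\|$ for $k\in\mathcal N$. Suppose also that, for almost every $\varepsilon>0$, the set $\{\psi\le\varepsilon\}$ is a union of at most $B$ intervals. Then*

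$$\sum_{k\in\mathcal N}d_k\le24\kappa\int_{\mathbb R}\frac{d\ell}{\psi(\ell)}+192\kappa B\rho.$$

*Proof.* Choose $\varepsilon_0\in[\rho,2\rho]$ so that, with $\varepsilon_i=2^{-i}\varepsilon_0$, every set $E_i=\{\psi\le3\mu\varepsilon_i\}$ is a union of at most $B$ intervals. Let $\nu_i$ count the $k\in\mathcal N$ with $\varepsilon_i/2<d_k\le\varepsilon_i$.

For such $k$, (4) gives $F(Z^k)\in E_i$. By (3) and (5), the interval $[F(X^{k+1}),F(X^k)]$ contains a subinterval of length $c\varepsilon_i^2/4$ lying within $6\mu\varepsilon_i^2$ of $E_i$. These subintervals have disjoint interiors, so

$$\nu_i\,c\varepsilon_i^2/4\le|E_i|+12B\mu\varepsilon_i^2.$$

Multiply by $4/(c\varepsilon_i)$ and sum over $i$. The claim follows from the geometric sums $\sum_i\varepsilon_i\le4\rho$ and $\sum_{i:\,\ell\in E_i}1/\varepsilon_i\le6\mu/\psi(\ell)$. ∎

We use three standard facts about o-minimal structures [12]. Definable families of nonempty sets have definable selections. Definable functions of one variable are piecewise $C^1$ and piecewise monotone. The sets in a definable family have a bounded number of components. The structure $\mathbb R_{\mathrm{an},\exp}$ contains all penalties allowed by A3 and the restrictions of real analytic losses to balls.

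**Theorem 1.** *Assume A1 and A2.*

1. *We have $\min_{k<K}\|G^k\|\le3\sqrt{\kappa\mu F(X^0)/K}$, and every accumulation point of $\{X^k\}$ is stationary.*
2. *Suppose that the $g_j$ and the restrictions of $f$ to balls are definable in one o-minimal structure. Then either $\|X^k\|\to\infty$, or $\sum_kd_k<\infty$ and $X^k$ converges to a stationary point. Moreover, $F$ takes finitely many values on the stationary points in any ball.*

*Proof.* By (3), $\sum_kd_k^2\le F(X^0)/c$. Part 1 follows from (4) and the closedness of $\partial F$.

For part 2 we adapt the argument of [8]. Fix a closed ball $\mathcal B$ and let

$$\psi(\ell)=\inf\{\|G\|:Z\in\mathcal B,\ F(Z)=\ell,\ G\in\partial F(Z)\}.$$

The sets $\{\psi\le\varepsilon\}$ have a bounded number of components. Where $\psi$ is finite, the infimum is attained. Select a minimizer and its representation (2) definably in $\ell$. For all but finitely many such $\ell$, Lemma 1 gives

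$$1=\langle G,Z'\rangle\le\psi(\ell)\|Z'(\ell)\|.$$

So $\psi$ has finitely many zeros. Also $\int d\ell/\psi<\infty$, because the entries of $Z(\ell)$ are bounded and piecewise monotone. Since $\mathcal B$ is arbitrary, Lemma 3 shows that the steps inside any given ball have finite total length.

If $\|X^k\|\not\to\infty$, let $X^*$ be an accumulation point. Choose $k_0$ with $\|X^{k_0}-X^*\|<1/3$, so large that from $k_0$ on every step is shorter than $1/3$ and the steps inside the unit ball around $X^*$ have total length below $1/3$. By induction, all later iterates stay within $2/3$ of $X^*$. Hence $\sum_kd_k<\infty$. ∎

### B. Counting Critical Points for Quadratic Losses

Put

$$M=\sum_jm_j,\qquad N=\sum_jm_jn_j,\qquad D=(2+N/M^2)^{CM^2}.\tag{7}$$

The letter $C$ denotes an absolute constant that may increase from line to line. Thus $D$ absorbs factors such as $N^{O(M)}$ and $2^{O(M^2)}$. For one block we may take $D=(2n/m)^{Cm^2}$.

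Call a square system in unknowns $(V,y)\in\mathbb C^N\times\mathbb C^h$ *structured* if:

- $h\le CM^2$;
- its equations are polynomials of degree at most $C$ in $V$, $y$ and at most $2M$ exponentials $e^{by_i}$ with $b$ real;
- $N$ of its equations are affine in $V$.

A solution is *nondegenerate* if the Jacobian there is invertible.

**Lemma 4.** *A structured system has at most $D$ nondegenerate solutions at which all its exponentials satisfy $|b\operatorname{Im}y_i|<\pi$.*

The proof uses Khovanskii's Rolle argument [13], keeping track of which equations are affine. The idea of exploiting many linearly occurring unknowns appears in work on few quadratic forms [14].

*Proof.* First, pass to real and imaginary parts, which preserves nondegeneracy. For each exponential $e^{b(\alpha+\mathrm i\beta)}$, introduce real unknowns $u,\theta,E_1,E_2$, replace the exponential by $E_1+\mathrm iE_2$, and add the equations

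$$(1+\theta^2)E_1=u(1-\theta^2),\quad(1+\theta^2)E_2=2u\theta,\quad ue^{-b\alpha}=1,\quad\arctan\theta-b\beta/2=0.$$

When $|b\beta|<\pi$, they determine the new unknowns uniquely and nondegenerately.

We obtain a real square system with $2N$ unknowns coming from $V$ and $h'=O(M^2)$ others. It has $2N$ polynomial equations that are affine in the first group. All equations are polynomials of bounded degree, except for $e\le4M$ equations $\phi_i=\text{const}$. Each $d\phi_i$ is a positive function times a one-form $\omega_i$ with polynomial coefficients of degree at most two.

Second, we remove the equations $\phi_i=\text{const}$ one at a time. Select $\nu$ nondegenerate solutions. By Sard's theorem, a small change in the right sides of all equations except the one for $\phi_e$ makes them define a smooth curve $\mathcal C$, closed as a subset of the ambient space. The $\nu$ solutions persist.

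Let $J$ be the determinant whose rows are the differentials of the polynomial equations and $\omega_1,\dots,\omega_e$. It is a polynomial. For a suitable orientation of $\mathcal C$, it has the sign of the derivative of $\phi_e$ along $\mathcal C$.

Suppose that $\nu'$ noncompact components of $\mathcal C$ contain selected solutions. These components are unbounded, so each meets every large sphere. There are at least $\nu-\nu'$ arcs between consecutive selected solutions. On each, $\phi_e$ is nonconstant and has equal end values, so $J$ takes all values near $0$ in its interior.

We can therefore replace the equation for $\phi_e$ either by the equation of a large sphere or by $J=\eta$ with $\eta$ small, choosing a regular value in each case. One of the two new systems has at least $\nu/2$ nondegenerate solutions. If each $\phi_i$ is counted with degree two, the sum of the degrees at most doubles.

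Third, after $e$ steps the system is polynomial, and its $e$ new equations have degree at most $\Delta=2^eC(N+M^2)$. By the bihomogeneous Bézout theorem [15], a system with bidegrees $(a_i,b_i)$ has at most as many isolated solutions as the coefficient of $\alpha^{2N}\beta^{h'}$ in $\prod_i(a_i\alpha+b_i\beta)$. Here $2N$ of the bidegrees are at most $(1,C)$. Hence

$$\nu\le2^e\Delta^eC^{h'}\binom{2N+h'}{h'}\le D.\qquad∎$$

We now describe where structured systems arise. Assume A3, and choose an arc for each of the $M$ singular values, in one of at most $4^M$ ways. Formula (2) expresses $Z$ and $G$ as functions of $z=(V,U,\tau)$, and both are affine in $V\in\mathbb R^N$. The functions

$$\Phi(z)=F(Z(z)),\qquad H(z)=\|G(z)\|^2$$

are given by polynomials of bounded degree in $z$ and at most $2M$ exponentials, of degree at most two in $V$. Call such functions *admissible*. The Lagrange equations of an admissible objective under $O(M^2)$ admissible equality constraints form a structured system, since the derivatives with respect to $V$ are affine in $V$.

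Fix a closed ball $\mathcal B$ and a large $T$. Let $\mathcal K$ be the disjoint union, over all choices of arcs, of the compact sets

$$\{z:\ U_j^TU_j=V_j^TV_j=I,\ \ \tau_i\in I_i\cap[-T,T],\ \ Z(z)\in\mathcal B\}.$$

Given any bound on $\|G\|$, the growth condition in A3 lets us choose $T$ so that $\mathcal K$ represents every pair $Z\in\mathcal B$, $G\in\partial F(Z)$ within that bound.

Divide $\mathcal K$ into at most $2\cdot12^M$ *strata*, according to which $\tau_i$ are fixed at which endpoints and whether $Z$ lies on the boundary of $\mathcal B$. By Sard's theorem, for almost every radius the $O(M^2)$ admissible equations of each stratum have independent gradients on it. We always use such a radius.

We also use a standard consequence of Sard's theorem. On a manifold defined by equations with independent gradients, adding $\langle a,z\rangle$ to a smooth objective makes all solutions of the Lagrange equations nondegenerate, for almost every $a$.

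### C. The Length Bound

**Theorem 2.** *Assume A1–A3. For every initial point and every closed ball $\mathcal B_0$ of radius $R$,*

$$\sum_{k:\ X^k,X^{k+1}\in\mathcal B_0}\|X^{k+1}-X^k\|\le\kappa DR.\tag{8}$$

*In particular, if $X^0,\dots,X^K\in\mathcal B_0$, then some $k<K$ satisfies*

$$\|Z^k-X^{k+1}\|\le\frac{\kappa DR}K,\qquad\operatorname{dist}(0,\partial F(Z^k))\le\frac{3\mu\kappa DR}K.$$

*Proof.* For the indices in (8), we have $d_k\le2R$ and $\|G^k\|\le6\mu R$, and $Z^k$ is within $3R$ of the center of $\mathcal B_0$. Choose $\mathcal K$ to represent all these pairs, with $\mathcal B$ concentric and of radius in $(3R,4R)$. Put

$$\psi(\ell)=\min\{\|G(z)\|:z\in\mathcal K,\ \Phi(z)=\ell\},$$

with $\min\emptyset=\infty$. We bound the two quantities in Lemma 3.

First, $\{\psi\le\varepsilon\}$ is the image under $\Phi$ of the compact set $\mathcal K\cap\{H\le\varepsilon^2\}$. For almost every $\varepsilon$, the number $\varepsilon^2$ is a regular value of $H$ on every stratum. Split each stratum into the parts $H<\varepsilon^2$ and $H=\varepsilon^2$. A generic linear function attains its maximum on each component of the compact set, at a nondegenerate critical point of one of these parts. By Lemma 4 there are at most $D$ components. So $\{\psi\le\varepsilon\}$ is a union of at most $D$ intervals.

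Second, we bound $\int d\ell/\psi$ by the length of a curve of nearly smallest slopes, following the idea of [9]. Fix $\eta>0$. By the theorems of Sard and Fubini, there is a vector $a$ with $|\langle a,z\rangle|\le\eta/2$ on $\mathcal K$ and with the following property. For almost every $\ell$, on every stratum, $\ell$ is a regular value of $\Phi$ and the Lagrange equations for

$$\min\ H(z)+\langle a,z\rangle\quad\text{subject to}\quad\Phi(z)=\ell\tag{9}$$

have only nondegenerate solutions.

As $\ell$ varies, the nondegenerate solutions, together with their multipliers, form a smooth curve on which $d\Phi\ne0$. Let $\mathcal C$ be the disjoint union of these curves over the strata. For almost every $\ell$ with $\psi(\ell)<\infty$, a minimizer of (9) over $\mathcal K$ gives a point of $\mathcal C$ with $\Phi=\ell$ and $H\le\psi(\ell)^2+\eta$. The area formula and Lemma 1 give

$$\int\frac{d\ell}{\sqrt{\psi(\ell)^2+\eta}}\le\int_{\mathcal C}\frac{|d\Phi|}{\|G\|}\le\int_{\mathcal C}\|dZ\|\le\sum_{i=1}^N\int\#\big(\mathcal C\cap\{Z_{(i)}=\xi\}\big)\,d\xi,$$

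where $Z_{(i)}$ are the entries of $Z$.

Almost every $\xi$ is a regular value of $Z_{(i)}$ on $\mathcal C$. The points being counted are then nondegenerate solutions of the Lagrange equations with $\Phi=\ell$ replaced by $Z_{(i)}=\xi$. This system is structured, so there are at most $D$ such points. Only $\xi$ in an interval of length $8R$ contribute. Letting $\eta\to0$ gives $\int d\ell/\psi\le DR$.

Lemma 3 now proves (8), and (4) gives the last statement. ∎

The order $R/K$ for the shortest step cannot be improved uniformly in the data. Take $m=n=1$, the SCAD penalty, $f(x)=\frac\mu{4K}(x-x^*)^2$ with $x^*$ large, and $X^0=x^*+R$. Then $d_k\ge R/(4K)$ for all $k<K$.

### D. The Rate of Convergence

**Theorem 3.** *Assume A1–A3. For every initial point, either $\|X^k\|\to\infty$, or there is a stationary point $X^*$ such that*

$$\|X^k-X^*\|=O(k^{-1/D}),\qquad F(X^k)-F(X^*)=O(k^{-1-2/D}).$$

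*The implied constants may depend on the problem and the run, but $D$ is given by (7).*

The coercivity assumption of [1] rules out the first alternative. The proof bounds a Łojasiewicz exponent by counting complex solutions, in the tradition of [16], [17].

*Proof.* Suppose that $\|X^k\|\not\to\infty$. By Theorem 1, $X^k$ converges to a stationary point $X^*$. Put $F^*=F(X^*)$. Take $\mathcal B$ centered at $X^*$ and so small that all its stationary points have value $F^*$. Choose $\mathcal K$ to represent all pairs with $Z\in\mathcal B$ and $\|G\|\le1$. For $\varepsilon>0$, consider

$$\Psi_\varepsilon(z)=\Phi(z)-F^*-H(z)/\varepsilon+\varepsilon^3\langle a,z\rangle,\qquad z\in\mathcal K.$$

First, we find an analytic curve of maximizers. Choose $a$ so that, for almost every $\varepsilon$, all critical points of $\Psi_\varepsilon$ on all strata are nondegenerate. The data are analytic functions restricted to compact sets, so they are definable in $\mathbb R_{\mathrm{an}}$. Nondegeneracy therefore holds for all small $\varepsilon>0$. Select a maximizer $z(\varepsilon)$ definably. For small $\varepsilon$ it stays in one stratum, and it has a limit $z(0)\in\mathcal K$.

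The Lagrange multipliers of $\varepsilon\Psi_\varepsilon$ at $z(\varepsilon)$ are bounded. Indeed, the constraint gradients at $z(0)$ are independent in the free variables of the stratum of $z(0)$, and hence also in any larger set of variables.

Bounded $\mathbb R_{\mathrm{an}}$-definable functions of one variable have convergent Puiseux expansions [12]. So for a least integer $q\ge1$, the maximizer and its multipliers form a convergent power series $\zeta(u)$ in $u=\varepsilon^{1/q}$.

Second, we show that $q\le D$. The Lagrange equations of $\varepsilon\Psi_\varepsilon$ hold at $\zeta(u)$, with $\varepsilon=u^q$, for all small complex $u$. Their Jacobian determinant is a nonzero power series in $u$. The $q$ series $\zeta(\omega u)$ with $\omega^q=1$ are distinct, since $q$ is least. For small $u>0$ they give $q$ distinct nondegenerate solutions of one structured system. These solutions are close to the real point $\zeta(0)$, so Lemma 4 applies.

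Third, we estimate $\max_{\mathcal K}\Psi_\varepsilon$. Comparison with a point representing $(X^*,0)$ gives $H(z(\varepsilon))=O(\varepsilon)$. Thus $G(z(0))=0$ and $\Phi(z(0))=F^*$. Let $\nu\in[1,\infty]$ be the order of vanishing of $G$ along the curve, as a series in $u$. Lemma 1 gives $\Phi-F^*=O(u^{\nu+1})$.

- If $\nu\le q$, then $H/\varepsilon$ has order $2\nu-q<\nu+1$. So $\Phi-F^*-H/\varepsilon<0$ for small $u>0$.
- If $\nu\ge q+1$, then $\Phi-F^*=O(u^{q+2})$.

Since $\varepsilon^3\le\varepsilon^{1+2/q}$, in both cases there is a constant $C_1$ such that

$$\Phi(z)-F^*\le H(z)/\varepsilon+C_1\varepsilon^{1+2/q}\qquad\text{for all }z\in\mathcal K\text{ and all small }\varepsilon>0.\tag{10}$$

Finally, put $e_k=F(X^k)-F^*\ge0$. For large $k$, apply (10) to $(Z^k,G^k)$ with $\varepsilon=d_k^{q/(q+1)}$, or with $\varepsilon\to0$ if $d_k=0$. By (4) and (5), $e_{k+1}=O(d_k^{(q+2)/(q+1)})$. Then (3) gives

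$$e_k-e_{k+1}\ge c_1e_{k+1}^{1+\beta},\qquad\beta=\frac q{q+2},\quad c_1>0.$$

The rest is the usual recursion [18]. If some $e_k$ vanishes, the sequence is eventually constant. Otherwise, $e_{k+1}^{-\beta}-e_k^{-\beta}$ is at least $\beta c_12^{-1-\beta}$ when $e_k\le2e_{k+1}$, and at least $(2^\beta-1)e_0^{-\beta}$ when $e_k>2e_{k+1}$. Hence $e_k=O(k^{-1-2/q})$. By (3) and the Cauchy–Schwarz inequality,

$$\sum_{k=K}^{2K-1}d_k\le\sqrt{Ke_K/c}=O(K^{-1/q}).$$

Summing over $K,2K,4K,\dots$ gives $\|X^K-X^*\|=O(K^{-1/q})$. ∎

## IV. Worst-Case Examples

The constant $D$ is large, and this section shows that it has to be. We consider one block with $4\le m\le n$, a least squares loss with Lipschitz constant $L$, and $\mu=2L$, so that $\kappa=4$. The examples compose many polynomials inside a single rank constraint. Chains of powers are classical in the study of Łojasiewicz exponents [17], and chains of Chebyshev polynomials occur in Nesterov's Chebyshev–Rosenbrock function [19].

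### A. Polynomial Chains in a Rank Constraint

Say that $(r,h,s)$ is *realizable with error $\eta$* if there are injective linear maps $A:\mathbb R^s\to\mathbb R^{r\times r}$ and $B:\mathbb R^s\to\mathbb R^{r\times h}$, and a linear map $\pi$, such that

$$\|\pi(A(y)B(x))-y\circ x\|\le\eta\|x\|\|y\|.$$

Here $\circ$ is the entrywise product. Part (a) below is a form of Strassen's degeneration [20]. Part (b) uses Behrend's sphere argument [21], as in [22].

**Lemma 5.**

- (a) *$(r,2r-1,r^2)$ is realizable with any error $\eta>0$.*
- (b) *For integers $b,\nu\ge1$, the triple $(b^\nu,(2b-1)^\nu,s)$ is realizable with error $0$ for some $s\ge b^{2\nu}/(\nu b^2)$.*
- (c) *$(r,r^2,r^2)$ is realizable with error $0$.*

*Proof.* (a) Index $x,y$ by $(i,l)\in\{1,\dots,r\}^2$, and the columns of $B$ by $j\in\{2,\dots,2r\}$. Variables with indices out of range are zero. Put

$$A(y)_{il}=\epsilon^{i^2+2il}y_{il},\qquad B(x)_{lj}=\epsilon^{l^2-2lj}x_{j-l,l},\qquad\pi(W)_{il}=\epsilon^{j^2-2ij}W_{ij}\ \text{ with }j=i+l.$$

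Then $\pi(A(y)B(x))_{il}=\sum_{l'}\epsilon^{(l'-l)^2}y_{il'}\,x_{i+l-l',l'}$, which tends to $y_{il}x_{il}$ as $\epsilon\to0$.

(b) Use the same formulas without the powers of $\epsilon$, now with $i,l\in\{1,\dots,b\}^\nu$. Keep only the variables for which $\|i-l\|^2$ takes its most frequent value. There are at most $\nu b^2$ values, which gives the bound on $s$. A term of the sum survives only if $i-l$, $i+l-2l'$ and their midpoint $i-l'$ have equal norms. This forces $l'=l$.

(c) Let $A(y)=(y_{il})$, and give each $x_{il}$ its own column of $B(x)$, placing it in row $l$. ∎

Take a realizable triple and an integer $q\ge1$ with $r\le m/4$ and $qh\le n/2$. Write

$$X=\begin{pmatrix}P&S\\T&W\end{pmatrix},\qquad P\in\mathbb R^{r\times r}.$$

Let $\mathcal M$ be the manifold of rank-$r$ matrices with $P$ invertible. On it, $(P,S,T)$ are coordinates and $W=TP^{-1}S$. Choose linear coordinates $(y,x_1,\dots,x_q,z,\xi')$ for $(S,T)$, with $y,x_a\in\mathbb R^s$ and $z\in\mathbb R$, such that $\xi'=0$ means

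$$T=\begin{pmatrix}A(y)\\0\end{pmatrix},\qquad S=\big(B(x_1),\dots,B(x_q),\,ze_1,\,0\big).$$

Let $p_a(X)$ be $\pi$ applied to the submatrix of $W$ in the rows of $A(y)$ and the columns of $B(x_a)$. It is linear in $X$. On $\mathcal M\cap\{P=I,\ \xi'=0\}$ it equals $\pi(A(y)B(x_a))$.

For the *power chain*, put $\varphi_a=p_a$. For the *Chebyshev chain*, put $\varphi_a=2p_a-x_{a-1}$, where $x_0$ is the vector of ones. Let $\theta=y_1$, and let $\xi(X)$ collect the affine functions

$$P-I,\quad\xi',\quad x_1-y,\quad x_{a+1}-\varphi_a\ (a<q),\quad y_{i+1}-(\varphi_q)_i\ (i<s),\quad z-(\varphi_q)_s.$$

Suppose that the error is zero. On $\mathcal M\cap\{P=I,\ \xi'=0\}$, the function $\theta$ and the remaining components of $\xi$ form a triangular polynomial map with unit diagonal, in the variables

$$y_1,(x_1)_1,\dots,(x_q)_1,\ y_2,(x_1)_2,\dots,(x_q)_s,\ z.$$

So $\mathcal M\cap\{\xi=0\}$ is a curve parametrized by $\theta$, and $(\theta,\xi)$ are analytic coordinates on $\mathcal M$ near any compact part of it. Put $Q=(q+1)^s$. On this curve,

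$$z=\theta^Q\ \text{ for the power chain},\qquad z=\mathsf T_Q(\theta)\ \text{ for the Chebyshev chain},\tag{11}$$

where $\mathsf T_Q$ is the Chebyshev polynomial of degree $Q$. If the error is small but not zero, the implicit function theorem gives such a curve and such coordinates for $|\theta|\le2$, and (11) holds up to an arbitrarily small error.

We study the projected gradient method, in which $X^{k+1}$ is a best approximation of rank at most $r$ to $X^k-\nabla f(X^k)/\mu$. Write $f_k=f(X^k)$. If $\operatorname{rank}X^k\le r$, the optimality of $X^{k+1}$ gives

$$f_k-f_{k+1}\ge\tfrac L2d_k^2,\qquad\|\nabla_{\mathcal M}f(X^{k+1})\|\le3Ld_k\ \text{ if }X^{k+1}\in\mathcal M,\tag{12}$$

where $\nabla_{\mathcal M}$ is the Riemannian gradient. At a large scale, IRNN follows this method.

**Lemma 6.** *Let $g$ satisfy A1, with $g'(0)>0$ and with supergradients tending to $0$ at infinity. Suppose that the projected gradient iterates have rank $r$, with $\sigma_r(X^k)\ge1/2$ and $\|\nabla f(X^k)\|<\min\{g'(0),\mu/4\}$. Let $X_\Lambda^k$ be the IRNN iterates for the loss $\Lambda f(\cdot/\Lambda)$ and the parameter $\mu/\Lambda$, started at $\Lambda X^0$. Then $X_\Lambda^k/\Lambda\to X^k$ for each $k$ as $\Lambda\to\infty$. If $g$ is eventually constant and $\Lambda$ is large, then $X_\Lambda^k=\Lambda X^k$ for all $k$.*

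*Proof.* The rescaled iterates follow the IRNN step for $f$ and $\mu$, with weights in $\partial g(\Lambda\sigma_i)$. Suppose by induction that the $k$-th rescaled iterate has rank $r$ and tends to $X^k$. Its first $r$ weights tend to zero, and the others equal $g'(0)$. For large $\Lambda$, Weyl's inequality gives

$$\sigma_r(Y)>1/4,\qquad\sigma_{r+1}(Y)<\min\{g'(0)/\mu,\ 1/4\}.$$

So the step returns the best rank-$r$ approximation of $Y$, with its singular values reduced by $o(1)$. That approximation is continuous in $Y$ because of the gap. If $g$ is eventually constant, the first $r$ weights vanish once $\Lambda$ exceeds a threshold independent of $k$. ∎

In both examples below, $f_0$ can be made arbitrarily small with $L$ fixed. The conditions on the iterates then hold, because $\|P-I\|^2\le2f$ and $\|\nabla f\|^2\le2Lf$.

### B. Long Paths

**Theorem 4.** *Let $g$ be any penalty in Table I, and let $4\le m\le n$. There are a least squares loss, an initial point and a ball of radius $R$ inside which IRNN, with $\mu=2L$, travels a length of at least*

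$$\tfrac16(2n/m)^{m^2/98}R.$$

*Proof.* Use Lemma 5(a) with $r=\lfloor m/4\rfloor\ge m/7$, and the Chebyshev chain with $q=\lfloor n/m\rfloor$. Since $q+1\ge\sqrt{2n/m}$, we have $Q\ge(2n/m)^{m^2/98}$.

Make the error so small that $|z-\mathsf T_Q(\theta)|<1/8$ on the curve. Then multiply $A$ and $B$ by a small constant and compensate in $\pi$. This places the part $|\theta|\le1$ of the curve within $3/2$ of $\bar X=\operatorname{Diag}(I_r,0)$. For small $\delta\in(0,1)$, put

$$f=\tfrac12\|\xi\|^2+\tfrac12\delta^2\theta^2,$$

with $L$ independent of $\delta$. Start the projected gradient method at $\theta=1$, $\xi=0$.

By (12), $f_k\le\delta^2/2$ and $d_k=O(\delta)$. Hence $|\theta_k|\le1$ and $\|\xi(X^k)\|\le\delta$. As the steps are short, the iterates stay by induction in the neighborhood of the curve where $(\theta,\xi)$ are coordinates. There the only critical point of $f$ on $\mathcal M$ is $(\theta,\xi)=(0,0)$. So (12) gives $\theta_k\to0$.

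Thus $\theta_k$ passes, in order, within $O(\delta)$ of the points $\cos(i\pi/Q)$, $0\le i\le\lfloor Q/2\rfloor$. For small $\delta$, the matrix entry $z$ is within $1/4$ of $(-1)^i$ at these times. Some finite initial part of the path therefore has length greater than $\lfloor Q/2\rfloor\ge Q/3$. It lies in the open ball of radius $2$ around $\bar X$. Lemma 6 transfers this to IRNN, with $R=2\Lambda$. ∎

### C. Slow Convergence

**Theorem 5.** *Let $g$ be SCAD, MCP or Capped $L_1$, and let $4\le m\le n$. There are a least squares loss and an initial point for which IRNN, with $\mu=2L$, converges to a point $X^*$ and*

$$\|X^k-X^*\|\ge c_2k^{-1/(Q-1)}\qquad(k\ge1).$$

*Here $c_2>0$, and $Q\ge2$ is an integer with $Q\ge(2n/m)^{m^2\exp(-C\sqrt{\log m})}$. If $n\ge m^3$, one can take $Q\ge n^{m^2/147}$.*

*Proof.* We first choose an exact realization. For large $m$, use Lemma 5(b) with

$$\nu=\lceil\sqrt{\log m}\rceil,\qquad b=\lfloor\tfrac12(m/4)^{1/\nu}\rfloor,\qquad q=\lfloor n/m\rfloor.$$

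Then $r,h\le m/4$ and $s\ge m^2\exp(-C\sqrt{\log m})$. For bounded $m$, take $r=h=s=1$ with the same $q$, and enlarge $C$. If $n\ge m^3$, use Lemma 5(c) with $r=\lfloor m/4\rfloor$ and $q=\lfloor n/m^2\rfloor$. These choices give the stated bounds on $Q=(q+1)^s$.

Use the power chain and $f=\frac12(\|\xi\|^2+z^2)$. The point $\bar X=\operatorname{Diag}(I_r,0)$, where $(\theta,\xi)=0$, is an isolated zero of $f$ on $\mathcal M$. It is also an isolated critical point, because an analytic function is locally constant on its critical set.

Start the projected gradient method at $\xi=0$ with a small $\theta_0>0$. By (12), the values decrease and the steps are too short to cross a shell around $\bar X$ on which $f>f_0$. So the iterates stay in as small a neighborhood of $\bar X$ as we wish, and they converge to $\bar X$.

In the coordinates $(\theta,\xi)$ we have $z(\theta,0)=\theta^Q$. Taylor's formula gives

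$$\langle\xi,\partial_\xi f\rangle=\|\xi\|^2+z\big(z-\theta^Q+O(\|\xi\|^2)\big)=2f-z\theta^Q+O(f^{3/2}).$$

If $f\ge2\theta^{2Q}$, then $|z\theta^Q|\le f$, and the right side is at least $f/2$ near $\bar X$. Since $\|\xi\|^2\le2f$,

$$f\ge2\theta^{2Q}\quad\Longrightarrow\quad\|\partial_\xi f\|^2\ge f/8.\tag{13}$$

We claim that $\theta_k>0$ and $f_k\le4\theta_k^{2Q}$ for all $k$. This holds for $k=0$. If it holds for $k$, then (12) gives

$$\theta_{k+1}=\theta_k\big(1+O(\theta_k^{Q-1})\big)>0.\tag{14}$$

If $f_{k+1}<2\theta_{k+1}^{2Q}$, the claim holds for $k+1$. Otherwise (12) and (13) give $f_{k+1}\le\beta f_k$ for a fixed $\beta<1$. In a small enough neighborhood, (14) then gives $f_{k+1}\le4\beta\theta_k^{2Q}\le4\theta_{k+1}^{2Q}$. This proves the claim.

By (14), $\theta_{k+1}^{1-Q}-\theta_k^{1-Q}=O(1)$. Hence $\theta_k$ is at least a constant times $k^{-1/(Q-1)}$. Since $\theta$ is linear and vanishes at $\bar X$, the same holds for $\|X^k-\bar X\|$. Lemma 6 completes the proof. ∎

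## V. Conclusions and Future Work

For quadratic losses and the penalties of [1], the subsequential convergence of IRNN improves to convergence of the whole sequence, with an explicit length bound and an explicit rate that hold for all data. For a single block, the worst ratio of length to radius is $(2n/m)^{\Theta(m^2)}$.

Three questions remain. First, the bounds on the rate exponent match only for $n\ge m^3$. For square matrices a factor $m^{o(1)}$ separates their logarithms, and the lower bound covers only the three eventually constant penalties. Second, we have not shown that (7) is optimal for many small blocks. Third, the examples use specially designed measurements and initial points, so much smaller constants may hold for matrix completion.
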